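# The Minimax Regret of Two-Point Lipschitz Bandits in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-point Lipschitz bandit, the learner plays two actions per round, observes both losses, and pays their average. Eldowa et al. (2026) identified dimension two as the critical case and bounded the regret there by $O(\sqrt T(\ln T)^{3/2})$. We prove that the minimax regret on the unit square, in their model, is
$$\Theta\big(\sqrt{T\ln T}\,\ln\ln T\big).$$
The full-information rate $\sqrt T$ is therefore out of reach, and even i.i.d. losses force regret $\Omega(\sqrt{T\ln T})$. The upper bound holds on every subset of the square and uses one bit of feedback per round. It rests on a way of pairing actions that makes a single comparison informative at all scales, and on an inequality for martingales indexed by both time and scale.

## 1 Introduction

Consider a retailer who sets the prices of two products every day. The customers are split into two groups, and each group is shown its own price vector. Demand may change arbitrarily from day to day, but on a given day similar prices bring similar revenue. Comparing the groups removes the fluctuation they have in common, although the retailer pays for both choices.

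Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard (2026) showed how much this second observation helps. They organize the actions into a tree and, in each round, compare two actions at one randomly chosen level. For Lipschitz losses in dimension $d$, their regret is of order $\sqrt T$ if $d=1$, $\sqrt T(\ln T)^{3/2}$ if $d=2$, and $T^{1-1/d}$ if $d\ge3$. Standard examples show that the first and last rates are optimal (Section 6).

The plane is more delicate. At scale $2^{-j}$ there are $4^j$ regions, and the losses within each vary by about $2^{-j}$. Each of the roughly $\ln T$ scales thus poses a bandit problem of difficulty $\sqrt T$, and the question is how these difficulties combine. We answer it up to universal constants.

### 1.1 Contributions

**(1) Lower bounds.** Every two-point learner on $[0,1]^2$ suffers regret $\Omega(\sqrt{T\ln T})$ against some i.i.d. environment. It suffers $\Omega(\sqrt{T\ln T}\ln\ln T)$ against some environment that reacts to past rounds, as the model of Eldowa et al. allows (Theorem 1).

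**(2) A matching upper bound.** Regret $O(\sqrt{T\ln T}\ln\ln T)$ is attainable against all environments (Theorem 5). This is smaller even than the bound $\sqrt T\ln T$ that the analysis of Eldowa et al. gives with order $\ln T$ points per round.

The upper bound uses the minimax theorem and does not provide an efficient algorithm. If only oblivious environments are allowed, our bounds differ by a factor of $\ln\ln T$.

### 1.2 Related Work

**Lipschitz bandits and multi-point feedback.** With one-point feedback, the regret exponent is $(d+1)/(d+2)$ (Kleinberg et al., 2008). Cesa-Bianchi et al. (2017) and Martin et al. (2022) exploit hierarchies of actions under richer feedback. Two-point feedback is well understood for convex losses (Agarwal et al., 2010; Duchi et al., 2015). For non-convex losses, the closest works are Eldowa et al. (2026) and its contextual extension by Eldowa and Gaillard (2026), which has the same factor $(\ln T)^{3/2}$ in the critical case. We know of no published lower bound for the planar problem beyond $\Omega(\sqrt T)$.

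**Techniques.** The lower bound hides a signal behind shared noise, as in Duchi et al. (2015) and Gerchinovitz and Lattimore (2016). Its second-moment computation is modeled on the one for multiplicative chaos (Kahane, 1985).

The upper bound follows the Bayesian route of Russo and Van Roy (2016), Bubeck et al. (2015), and Lattimore and Szepesvári (2019). Our pairing of actions combines stopping-time decompositions (David and Semmes, 1993), balanced quadtrees (Bern et al., 1994), and the passage from Carleson to sparse families (Lerner and Nazarov, 2019). We also use the Pólya urn flow of Levin and Peres (2010). A classical planar problem in which dyadic chaining likewise overestimates a logarithm is random matching (Ajtai et al., 1984).

## 2 Preliminaries

**The game.** Let $\mathcal A\subseteq[0,1]^2$ carry the Euclidean distance. In round $t$, the environment chooses a 1-Lipschitz function $y_t:\mathcal A\to\mathbb R$. Simultaneously, the learner chooses $A_t,A_t'\in\mathcal A$, and it then observes $y_t(A_t)$ and $y_t(A_t')$. Both sides may randomize, and the environment may depend on all earlier rounds. As in Eldowa et al. (2026), the regret is
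$$\mathrm{Reg}_T=\sup_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\Big(\frac{y_t(A_t)+y_t(A_t')}2-y_t(a)\Big).$$

**Dyadic cells.** The cells of level $j$ are the $4^j$ dyadic squares of side $2^{-j}$ that partition $[0,1]^2$. The one containing $x$ is $v_j(x)$. A cell $v$ has side $\ell(v)$, area $|v|$ and parent $\mathrm{pa}(v)$. We write $kv$ for the closed concentric square of side $k\ell(v)$, and $p[v]$ for the mass of $v$ under a distribution $p$.

**Other notation.** The slope of $y$ along a pair is $\nabla y(a,a')=(y(a)-y(a'))/\|a-a'\|$, with $\nabla y(a,a)=0$. We write $\langle y,p\rangle$ for the mean of $y$ under $p$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Lower Bound: Two Unavoidable Logarithmic Factors

**Theorem 1.** *Let $\mathcal A=[0,1]^2$ and let $T$ exceed a universal constant. For every learner there are environments with losses in $[0,1]$ such that:*

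*(a) the losses are i.i.d. and $\mathrm{Reg}_T\ge c\sqrt{T\ln T}$;*

*(b) $\mathrm{Reg}_T\ge c\sqrt{T\ln T}\,\ln\ln T$.*

**Proof sketch.** The full proof is in Appendix A. The environment stacks $L\asymp\ln T$ shallow cones, one per scale, at a hidden point. It adds a random affine function, which masks the cones on any pair of actions. The depths of the cones add up, while the information they reveal is governed by the sum of their squared depths. Equal depths of order $1/\sqrt{TL}$ give (a).

For (b), time is divided into $L$ epochs. The finest active scale starts at a random level and becomes one level coarser in each epoch. The $u$-th finest cone has depth of order $u^{-1}\sqrt{L/T}$, and the harmonic sum produces the factor $\ln L$. The cones are withdrawn whenever the learner oversamples a neighborhood of the hidden point.

**Intuition and consequences.** In (b), the learner may learn a great deal, but mostly about scales that are no longer in use. An optimal upper bound must therefore track information jointly in time and scale. The next section provides the tool for this.

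## 4 Basic Results for the Bayesian Problem

Fix a finite set $\mathcal A_0\subseteq\mathcal A$. A *one-bit learner* plays in $\mathcal A_0$ and retains from round $t$ only a random sign $\xi_t\in\{-1,1\}$ with conditional mean $\nabla y_t(A_t,A_t')$. A two-point learner can generate this sign itself.

**Lemma 2.** *Suppose that for every finitely supported prior on pairs (environment, comparator $a^*\in\mathcal A_0$), some one-bit learner has expected regret at most $B$ against $a^*$. Then a single one-bit learner has expected regret at most $B$ against every environment and every comparator in $\mathcal A_0$.*

The posterior density of $a^*$, averaged over cells, is a martingale both in time and in scale. We will apply the following inequality to it. Let
$$\phi(s)=4s^{1/4}+\tfrac43s^{3/4},\qquad \phi'(s)=s^{-3/4}+s^{-1/4},$$
with the convention $\phi'(0)=0$.

**Proposition 3.** *Let $\mathcal F_{t,j}$, for $0\le t\le nL$ and $j\in[L]$, be finite σ-algebras that increase in each index. Let $F_{t,j}\ge0$ have mean one and be a martingale in each index. Let $X_{t,j}$, for $t\ge1$, be adapted. Suppose that for some $b>0$, all $t$ and all $\alpha\in\mathbb R^L$,*
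$$\mathbb E[X_{t,j}\mid\mathcal F_{t-1,L}]=0,\qquad \sum_j|X_{t,j}|\le b,\qquad \mathbb E\Big[\Big(\sum_j\alpha_jX_{t,j}\Big)^2\Bigm|\mathcal F_{t-1,L}\Big]\le\frac{b^2}n\|\alpha\|^2 .$$
*Then*
$$\sum_{t=1}^{nL}\sum_{j=1}^L\mathbb E\big[\phi'(F_{t-1,j})F_{t,j}X_{t,j}\big]\le CbL\ln(eL).$$

Both results are proved in Appendix B. Each level can accumulate noise of size $b\sqrt L$, so adding up the levels separately would suggest a bound of order $bL^{3/2}$. The improvement comes from the last hypothesis, which asks that different levels be nearly orthogonal.

## 5 Two-Point Feedback at All Scales

Suppose first that the learner's distribution $p$ is uniform on a fine grid, and that it compares two random grid neighbors. The difference between the average losses of two adjacent cells of any size is a weighted sum of such fine differences. One observation therefore gives an unbiased estimate at every level, each with constant variance.

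A general $p$ has holes and clusters, and the learner cannot afford to sample where $p$ has no mass. The next result handles every $p$. Fix a depth $L$. Write $f(v)=p[v]/|v|$ for the density of a cell, and let
$$w(s)=\min\{s^{1/2},s^{3/2}\}.$$

**Proposition 4.** *Let $p$ be a distribution on $\mathcal A_0$, and consider the cells of level at most $L$ with positive mass. There exist a finitely valued random label $Z$ that determines a pair $(A,A')$, a distribution $\mu_v$ on $\mathcal A_0\cap v$ for each cell, and a function $\kappa_v$ for each non-root cell, such that:*

*(i) the average of the laws of $A$ and $A'$ is $p$;*

*(ii) $\mathbb E[\kappa_v(Z)\nabla y(A,A')]=\langle y,\mu_v-\mu_{\mathrm{pa}(v)}\rangle$ for every function $y$;*

*(iii) if $v$ has level $j$, then $|\kappa_v|\le C2^j/w(f(v))$ and $\mathbb P(\kappa_v(Z)\ne0)\le C4^{-j}w(f(v))$;*

*(iv) if $\kappa_v(Z)\kappa_{v'}(Z)\neq0$, then $f(v)\le4f(v')$.*

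The construction splits the quadtree into pieces on which the density is nearly constant, and compares neighboring leaves within each piece. Applying it to the posterior in every round gives the upper bound. Both proofs are in Appendix C.

**Theorem 5.** *For every nonempty $\mathcal A\subseteq[0,1]^2$ and $T\ge16$, some one-bit learner satisfies*
$$\mathrm{Reg}_T\le C\sqrt{T\ln T}\,\ln\ln T$$
*against every environment.*

## 6 Application: The Minimax Rate in Every Dimension

**Corollary 6.** *For fixed $d$, the minimax two-point regret for 1-Lipschitz losses on $[0,1]^d$ is of order*
$$\sqrt T\quad(d=1),\qquad \sqrt{T\ln T}\,\ln\ln T\quad(d=2),\qquad T^{1-1/d}\quad(d\ge3).$$

The case $d=2$ is Theorems 1 and 5. For $d\neq2$, the stated upper bounds are those of Eldowa et al. (2026, Section 7), and the lower bounds are standard. For $d=1$, linear losses force order $\sqrt T$ even with full information. For $d\ge3$, take $4T$ disjoint balls of radius $r\asymp T^{-1/d}$, and let the loss vanish except for a cone of depth $r$ in a random ball. The $2T$ queries all miss this ball with probability at least $1/2$, so the regret is at least $Tr/2$.

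Two questions remain open in the plane: whether oblivious environments can force the factor $\ln\ln T$, and whether a third point per round changes the rate.

## Appendix A. Proofs of Section 3

Set $L=\lfloor\frac1{16}\log_2T\rfloor$ and $n=\lfloor T/L\rfloor$. We describe the learner by the laws $\pi_t$ of its pair, given its earlier pairs and observations. A pair *hits* a set if at least one of its points lies in it.

### A.1 Masking a signal

A *signal* is a $\frac18$-Lipschitz function $S:[0,1]^2\to[0,\frac18]$. Given $S$, draw $U$ uniformly from the unit ball of $\mathbb R^3$ and set
$$y(x)=\tfrac12+\tfrac14\big(\langle U,(1,x)\rangle-(1-\|U\|)S(x)\big).\tag{1}$$
This loss is 1-Lipschitz, takes values in $[0,1]$, and has mean $\frac12-S/16$.

Fix a pair $(A,A')$. Let $g=\nabla S(A,A')\frac{A-A'}{\|A-A'\|}$, with $g=0$ if $A=A'$, and let $h=(S(A)-\langle g,A\rangle,\,g)\in\mathbb R^3$. Then $\langle h,(1,x)\rangle=S(x)$ at both points of the pair, and
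$$\|h\|\le S(A)+3|\nabla S(A,A')|\le\tfrac12 .$$
At these points the loss equals $\frac12+\frac14\langle U',(1,x)\rangle$, where $U'=U-(1-\|U\|)h$.

The map $u\mapsto u-(1-\|u\|)h$ is a bi-Lipschitz homeomorphism of $\mathbb R^3$ that fixes the unit sphere, so it maps the ball onto itself. Its Jacobian determinant is $1+\langle h,u\rangle/\|u\|$. Hence the density $\lambda_h$ of $U'$ with respect to the uniform law satisfies $|\lambda_h-1|\le2\|h\|$ and $\lambda_h\ge2/3$. Under the uniform law $\lambda_h$ has mean one, and therefore
$$\mathbb E[\lambda_h\lambda_{h'}]\le1+4\|h\|\|h'\|,\qquad \mathbb E[-\ln\lambda_h]\le4\|h\|^2.\tag{2}$$

Our environments apply (1) with a fresh $U_t$ in each round. The *transcript* is the sequence $(A_t,A_t',U_t')_t$, and it determines everything the learner observes. Let $\mathbb P_0$ be its law when all signals are zero.

Signals are built from the cones $\varphi_{j,a}(x)=(1-2^j\|x-a\|)_+$, which vanish outside $3v_j(a)$. If $S=\sum_js_j\varphi_{j,a}$ with $s_j\ge0$, then
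$$\|h\|\le5\sum_js_jH_{j,a},\qquad H_{j,a}=\frac{\mathbf 1\{(A,A')\text{ hits }3v_j(a)\}}{\max\{2^{-j},\|A-A'\|\}}.\tag{3}$$
We only use $1\le j<4L$ and $s_j\le n^{-1/2}$. The maximum and the Lipschitz constant of $S$ are then at most $T^{1/4}n^{-1/2}$, so $S$ is a signal for large $T$.

### A.2 Proof of Theorem 1(a)

Draw $a$ uniformly from the square and use the signal $S=\epsilon\sum_{j=L+1}^{2L}\varphi_{j,a}$ in every round. Let $\mathbb P^a$ be the law of the transcript.

A fixed pair hits $3v_j(a)$ for a set of $a$ of area at most $C4^{-j}$. By (3),
$$\int\|h\|^2\,da\le C\epsilon^2\sum_{i,j}2^{i+j}4^{-\max\{i,j\}}\le C\epsilon^2L .$$
By (2) and the chain rule, $\int \mathrm{KL}(\mathbb P_0\|\mathbb P^a)\,da\le CT\epsilon^2L$. Take $\epsilon=c/\sqrt{TL}$ with $c$ small. Pinsker's inequality then bounds the average total variation distance by $1/4$.

Under $\mathbb P_0$, the pair of any given round hits $3v_L(a)$ with probability at most $C4^{-L}\le1/4$ on average over $a$. Under $\mathbb P^a$ it therefore misses this set with average probability at least $1/2$, and then $S$ vanishes at both points. Since $\max S=S(a)=\epsilon L$, the average regret against $a$ is at least $T\epsilon L/32\ge c\sqrt{TL}$. Some $a$ does at least as well as the average. ∎

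### A.3 Proof of Theorem 1(b)

**The environment.** Draw $a$ uniformly from the square and, independently, $\theta$ uniformly from $\{3L+1,\dots,4L\}$. Round $t\le nL$ belongs to epoch $\tau(t)=\lceil t/n\rceil$. Later rounds have zero signal.

Let $K\ge1$ be a constant chosen below. A cell $v$ is *crowded* in round $t$ if a pair drawn from $\pi_t$ hits $3v$ with probability greater than $K|v|$. Let $\chi_t^{\theta,a}$ be the indicator that none of the cells $v_j(a)$ with $j\le\theta-\tau(t)$ is crowded. It is determined by $(\theta,a)$ and the earlier rounds. The signal is
$$S_t^{\theta,a}=\epsilon\,\chi_t^{\theta,a}\sum_{u=1}^L\frac1u\,\varphi_{\theta-\tau(t)-u,\,a}.$$
All levels used lie strictly between $L$ and $4L$. The likelihood ratio of the first $t$ rounds with respect to $\mathbb P_0$ is $\Lambda_t^{\theta,a}=\prod_{s\le t}\lambda_{h_s^{\theta,a}}(U_s')$.

**Lemma 7.** *There is a universal constant $C_1\ge1$ with the following property. Let $t\le nL$, $\theta\le\theta'$ and $J=\theta-\tau(t)$. If $\|a-a'\|\ge2^{-J-m}$ for an integer $m\ge0$, then*
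$$\ln\mathbb E_0\big[\Lambda_{t-1}^{\theta,a}\Lambda_{t-1}^{\theta',a'}\big]\le C_1Kn\epsilon^2\Big(1+m+\ln\frac L{1+\theta'-\theta}\Big).$$

*Proof.* Put $k=J+m$. Consider a round $s<t$ in which both indicators $\chi$ equal one, and levels $i$ and $j$ used by the first and second signal respectively.

Suppose $i\le j$. If the pair hits both $3v_i(a)$ and $3v_j(a')$, then $\|a-a'\|\le7\max\{2^{-i},\|A-A'\|\}$, so $H_{i,a}\le7\cdot2^{\min\{i,k\}}$. Also $H_{j,a'}\le2^j$, and it is nonzero with probability at most $K4^{-j}$ because $v_j(a')$ is not crowded. The case $i\ge j$ is symmetric. Thus
$$\mathbb E_{\pi_s}[H_{i,a}H_{j,a'}]\le7K2^{-r},\qquad\text{where } l=\min\{i,j,k\},\quad r=\max\{i,j\}-l .$$

Let $\omega(u)=1/\max\{1,|u|\}$, which satisfies $\omega(u+u')\le(1+|u'|)\,\omega(u)$. The coefficient of $\varphi_{i,a}$ in the first signal is then at most $\epsilon(1+r)\,\omega(\theta-\tau(s)-l)$, and similarly for the second. At most $(1+r)^2$ pairs $(i,j)$ share the same $(l,r)$. Using (3) and summing over $r$,
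$$\mathbb E_{\pi_s}\big[\|h_s^{\theta,a}\|\|h_s^{\theta',a'}\|\big]\le CK\epsilon^2\sum_{l=1}^k\omega(\theta-\tau(s)-l)\,\omega(\theta'-\tau(s)-l).$$
This bound is deterministic, and it also holds when an indicator is zero. Applying (2) round by round bounds the logarithm in the lemma by
$$CKn\epsilon^2\sum_{\tau=1}^{\tau(t)}\sum_{l=1}^{k}\omega(\theta-\tau-l)\,\omega(\theta'-\tau-l).$$

Each of the $m$ values $l>J$ contributes at most $\sum_{u\in\mathbb Z}\omega(u)^2\le5$ to the double sum, by Cauchy–Schwarz. For $l\le J$, the number $u=\theta-\tau-l=(\tau(t)-\tau)+(J-l)$ lies in $[0,4L]$ and arises from at most $u+1$ pairs $(\tau,l)$. Since $(u+1)\omega(u)\le2$, these terms contribute at most
$$2\sum_{u=0}^{4L}\omega(u+\theta'-\theta)\le C\Big(1+\ln\frac L{1+\theta'-\theta}\Big).\qquad∎$$

From now on, set $\epsilon=(2C_1Kn)^{-1/2}$.

**A second moment.** Fix $t\le nL$. Let $\bar\Lambda^\theta(a)$ be the average of $\Lambda_{t-1}^{\theta,\cdot}$ over the cell $v_{\theta-\tau(t)}(a)$, and let $\bar\Lambda=\frac1L\sum_\theta\bar\Lambda^\theta$.

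For $\theta\le\theta'$, the integral $\int\bar\Lambda^\theta\bar\Lambda^{\theta'}$ is the mean of $\Lambda_{t-1}^{\theta,a}\Lambda_{t-1}^{\theta',a'}$ when $a,a'$ are independent uniform points of one uniformly chosen cell of level $J=\theta-\tau(t)$. The least $m\ge0$ with $\|a-a'\|\ge2^{-J-m}$ satisfies $\mathbb P(m\ge i)\le C4^{-i}$, so $\mathbb E e^{m/2}\le C$. Lemma 7 gives
$$\mathbb E_0\int\bar\Lambda^2\le\frac C{L^2}\sum_{\theta,\theta'}\sqrt{\frac L{1+|\theta-\theta'|}}\le C_2,$$
where $C_2\ge1$ is universal and does not depend on $K$.

**The signal is usually present.** Let $O_t$ be the union of the crowded cells of level at most $4L$. Going from largest to smallest, greedily select such cells $v$ whose squares $3v$ are disjoint. The corresponding squares $9v$ cover $O_t$. A pair hits at most two disjoint sets, so the selected cells have total area at most $2/K$. Hence $|O_t|\le162/K$.

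As a function of $a$, the indicator $\chi_t^{\theta,a}$ is constant on cells of level $\theta-\tau(t)$ and equals one outside $O_t$. Under the joint law of $(\theta,a)$ and the transcript, Cauchy–Schwarz therefore gives
$$\mathbb P(\chi_t^{\theta,a}=0)=\mathbb E_0\,\frac1L\sum_\theta\int(1-\chi_t^{\theta,a})\bar\Lambda^\theta(a)\,da\le\mathbb E_0\int_{O_t}\bar\Lambda\le\sqrt{\frac{162C_2}K}.$$
Choose $K=648C_2$, so that this probability is at most $1/2$.

**The regret.** If $\chi_t^{\theta,a}=1$, the pair hits the support of each cone with probability at most $K4^{-L}\le1/2$, whereas each cone equals one at $a$. The conditional expected regret of the round is then at least $\epsilon\ln L/32$. If $\chi_t^{\theta,a}=0$, it is zero. The regret against $a$, averaged over $(\theta,a)$, is thus at least
$$\frac{nL\epsilon\ln L}{64}\ge c\sqrt{TL}\,\ln L .$$
Some $(\theta,a)$ does at least as well as the average. ∎

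## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 2

A deterministic one-bit learner maps sign histories to pairs in $\mathcal A_0$, so there are finitely many. Each pair (environment, comparator) defines a uniformly bounded vector of expected regrets, indexed by these learners. Apply the minimax theorem to the simplex of mixed learners and the convex hull of these vectors. It yields a mixture with expected regret at most $B$ against every pair.

To implement the mixture, draw each pair of actions afresh from its conditional law given the earlier pairs and signs. This leaves the law of the interaction unchanged and requires no hidden state. ∎

### B.2 Proof of Proposition 3

By scaling, assume $b=1$. Put $Y_{t,j}=\phi(F_{t,j})$ and $Y_j^*=\max_tY_{t,j}$. By concavity, $Y$ is a nonnegative supermartingale in each index, with mean at most $\phi(1)$. The maximal inequality gives $\mathbb P(\max_tF_{t,j}>s)\le1/s$. Since $\frac34\cdot\frac54<1$, it follows that
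$$\|Y_j^*\|_{5/4}\le C.\tag{4}$$

We also need a tail bound. Take deterministic $\alpha_{t,j}\in[0,1]$ with $\frac1n\sum_{t,j}\alpha_{t,j}^2\le\ln(2eL)$, and let $M_t=\sum_{s\le t}\sum_j\alpha_{s,j}X_{s,j}$. Because $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp(M_t-\frac1n\sum_{s\le t}\sum_j\alpha_{s,j}^2)$ is a supermartingale. Hence $\mathbb P(\max_tM_t>\ln(2eL)+u)\le e^{-u}$. With $\Gamma=6\ln(2eL)$, integration gives
$$\big\|(\max_tM_t-\Gamma)_+\big\|_5\le1/L.\tag{5}$$

**Step 1: reduction to blocks.** A block $z=(\tau,j)\in[L]^2$ consists of level $j$ and the rounds $I=\{(\tau-1)n+1,\dots,\tau n\}$. Write $Y_z=Y_{\tau n,j}$, $\mathcal F_z=\mathcal F_{\tau n,j}$ and $W_z=\sum_{t\in I}X_{t,j}$.

Fix a block and drop the index $j$. Let $M_t=\sum_{s\in I,\,s\le t}X_s$, and define
$$B_t=Y_{t-1}+\phi'(F_{t-1})(F_t-F_{t-1})-Y_t\ge0,\qquad D_t=\mathbb E[B_t\mid\mathcal F_{t-1}]=Y_{t-1}-\mathbb E[Y_t\mid\mathcal F_{t-1}].$$
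If $F_{t-1}=0$, then $F_t=0$ and $B_t=0$. Since $X_t$ is conditionally centered,
$$\mathbb E[Y_tM_t-Y_{t-1}M_{t-1}]=\mathbb E[\phi'(F_{t-1})F_tX_t-B_tX_t-D_tM_{t-1}].$$
Let $N_t=\max_{s\le t}(M_s-\Gamma)_+$. Summing over $I$, and using $X_t\le1$ and $M_{t-1}\le\Gamma+N_{t-1}$,
$$\sum_{t\in I}\mathbb E[\phi'(F_{t-1})F_tX_t]\le\mathbb E[Y_zW_z]+(1+\Gamma)\sum_{t\in I}\mathbb ED_t+\sum_{t\in I}\mathbb E[D_tN_{t-1}].$$
The process $N$ is nondecreasing, and $\mathbb E[\sum_{t>s}D_t\mid\mathcal F_s]\le Y_s$. So the last sum is at most
$$\sum_{s\in I}\mathbb E[(N_s-N_{s-1})Y_s]\le\mathbb E[N_{\tau n}Y^*]\le C/L,$$
by Hölder's inequality, (4) and (5).

Along each level, the terms $\mathbb ED_t$ telescope to at most $\phi(1)$. Summing over the $L^2$ blocks, the left side of the proposition is at most $\sum_z\mathbb E[Y_zW_z]+CL\Gamma$.

**Step 2: a flow on the blocks.** Set $Y_z=0$ outside $[L]^2$. Consider the directed edges $\mathsf e=(u,u')$ with $u\in[L]^2$ and $u'-u\in\{(1,0),(0,1)\}$. Define
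$$D_{\mathsf e}=Y_u-\mathbb E[Y_{u'}\mid\mathcal F_u]\in[0,Y_u].$$
Telescoping along rows and columns gives $\sum_{\mathsf e}\mathbb ED_{\mathsf e}\le2L\phi(1)$. Moreover, $W_z$ is $\mathcal F_z$-measurable. So for any directed path that starts at $z$ and stops on leaving $[L]^2$,
$$\mathbb E[Y_zW_z]=\sum_{\mathsf e\in\text{path}}\mathbb E[D_{\mathsf e}W_z].$$

Average this identity over a path generated by Pólya's urn: from displacement $(k_1,k_2)$, step in direction $i$ with probability $(k_i+1)/(k_1+k_2+2)$. By induction, the displacement of the unstopped path after $k$ steps is uniform on its $k+1$ possible values.

Let $\alpha(z,\mathsf e)$ be the probability that the path from $z$ uses $\mathsf e$. At most $k+1$ starting points reach the tail of $\mathsf e$ in exactly $k$ steps, so
$$\sum_z\alpha(z,\mathsf e)^2\le\sum_{k=0}^{2L-2}\frac{k+1}{(k+1)^2}\le\ln(2eL).$$
Therefore (5) applies to $\Xi_{\mathsf e}=\sum_z\alpha(z,\mathsf e)W_z$. Together with (4), this gives
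$$\sum_z\mathbb E[Y_zW_z]=\sum_{\mathsf e}\mathbb E[D_{\mathsf e}\Xi_{\mathsf e}]\le\sum_{\mathsf e}\Big(\Gamma\,\mathbb ED_{\mathsf e}+\frac CL\Big)\le CL\Gamma.\qquad∎$$

## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 4

The function $w$ is increasing, with $w(s)\le s$ and $w(2s)\le3w(s)$. Give each cell the budget $\beta(v)=|v|\,w(f(v))\le p[v]$.

**Step 1: meshes.** For a cell $R$ of positive mass, grow a family $\mathcal T(R)$ level by level, starting from $\{R\}$. A member $v$ of level less than $L$ is *split*, meaning that its four children join the family, when both of the following hold:

- (S1) every child of $v$ has density in $[f(R)/2,\,2f(R)]$;
- (S2) every cell inside $R$ that has the same level as $v$ and shares a side with it belongs to $\mathcal T(R)$.

The unsplit members form a partition $\mathcal M(R)$ of $R$, called its *mesh*. Two of its cells are *adjacent* if their boundaries share a segment of positive length.

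Adjacent cells differ by at most one level. Otherwise, the parent of the smaller cell would have a same-level neighbor strictly inside the larger cell, contradicting (S2). In particular, a mesh cell is adjacent to at most eight others.

Declare the root to be a *top*. Recursively, for each top $R$, declare as tops all positive-mass children of those cells of $\mathcal M(R)$ that have level less than $L$. Every positive-mass cell then lies in $\mathcal T(R)$ for exactly one top $R$, and its density is within a factor of two of $f(R)$. Let $\mathcal M$ be the union of the meshes of all tops.

**Step 2: the budgets are affordable.** We claim that there is a universal $C_0$ such that every cell $v$ satisfies
$$\sum_{Q\in\mathcal M,\ Q\subseteq v}\beta(Q)\le C_0\,p[v].\tag{6}$$

Fix a top $R$ and put $\lambda=f(R)$. Let $\mathcal M'$ consist of its mesh cells of level less than $L$, and let $\mathcal M''\subseteq\mathcal M'$ consist of those that fail (S1). A cell of $\mathcal M'\setminus\mathcal M''$ fails (S2), so it is adjacent to a strictly larger cell of $\mathcal M'$. Iterating this leads to some $Q^*\in\mathcal M''$. The sides at least double along the way, so the starting cell lies in $3Q^*$. Hence
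$$\sum_{Q\in\mathcal M'}|Q|\le9\sum_{Q\in\mathcal M''}|Q|.$$

Let $\psi(s)=\int_0^s(1+\sqrt r)^{-1}dr$. This function is concave, with $0\le\psi(s)\le s$ and $-s^2\psi''(s)\ge w(s)/8$. The gap $\psi(\lambda)+\psi'(\lambda)(s-\lambda)-\psi(s)$ is thus nonnegative, and it is at least $c\,w(\lambda)$ when $s\notin[\lambda/2,2\lambda]$.

Partition $R$ into the children of the cells of $\mathcal M'$ and the mesh cells of level $L$. Sum the gap at $s=f(u)$ over the parts $u$, with weights $|u|$. The linear terms cancel, and each $Q\in\mathcal M''$ has a child that contributes at least $c|Q|w(\lambda)$. Consequently,
$$\sum_{Q\in\mathcal M'}\beta(Q)\le C\Big(|R|\psi(f(R))-\sum_{R'}|R'|\psi(f(R'))\Big),$$
where $R'$ ranges over the tops that are children of cells of $\mathcal M'$.

Summed over all tops contained in $R$, the right sides telescope to at most $Cp[R]$. The mesh cells of level $L$ inside $R$ are disjoint and add at most $p[R]$. This proves (6) for tops.

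Now let $v\in\mathcal T(R)$ be arbitrary. The cells of $\mathcal M(R)$ inside $v$ contribute at most $p[v]$. Every other cell in the sum lies in a top that is a child of one of them, and these tops are disjoint subsets of $v$. This proves (6).

**Step 3: the pair.** Process the cells $Q\in\mathcal M$ from finest to coarsest. Assign to $Q$ a part of $p$ that has mass $\beta(Q)/C_0$, is supported in $Q$, and has not been assigned yet. By (6), enough mass is always available. Normalizing gives distributions $\nu_Q$ on $\mathcal A_0\cap Q$ with
$$\sum_{Q\in\mathcal M}\beta(Q)\,\nu_Q\le C_0\,p.\tag{7}$$
For a top $R$ and $v\in\mathcal T(R)$, define
$$\mu_v=\sum_{Q\in\mathcal M(R),\ Q\subseteq v}\frac{|Q|}{|v|}\,\nu_Q .$$

Let $\gamma>0$ be a small universal constant. We select at most one of the following *links*.

- For each pair of adjacent cells $Q,Q'$ of one mesh, taken in an arbitrary fixed order, there is a link of probability $\gamma\beta(Q)$. It draws $(A,A')\sim\nu_Q\otimes\nu_{Q'}$.
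- For each non-root top $R$, there is a link of probability $\gamma\beta(R)$. It draws $(A,A')\sim\mu_R\otimes\mu_{\mathrm{pa}(R)}$. Note that $\mu_{\mathrm{pa}(R)}=\nu_{\mathrm{pa}(R)}$.

A given $\nu_Q$ is used by at most eight links of the first kind, by at most four links of children of $Q$, and by the link of its own top $R$ with mixture weight $|Q|/|R|$. Each use has weight at most $C\gamma\beta(Q)$. By (7), for small $\gamma$, the sum over links of the link's probability times the average of its two marginals is at most $p$. In particular, the probabilities sum to at most one.

With the remaining probability, draw $A=A'$ from the normalized remainder of $p$. Let $Z$ record the selected link, if any, and the pair. This proves (i).

**Step 4: the estimators.** If $v$ is a non-root top, set $\kappa_v=\|A-A'\|/(\gamma\beta(v))$ on its link and $\kappa_v=0$ elsewhere. Then (ii) holds. So does (iii), because both points lie in $\mathrm{pa}(v)$.

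Now let $v\in\mathcal T(R)\setminus\{R\}$ have level $j$. Given $y$, let $\tilde y$ be the function equal to $\langle y,\nu_Q\rangle$ on each $Q\in\mathcal M(R)$. For $u\in\mathcal T(R)$, the average of $\tilde y$ over $u$ is $\langle y,\mu_u\rangle$. If $u$ and its translate $u'=u+z$ are children of $\mathrm{pa}(v)$ that share a side, then
$$\langle y,\mu_{u'}-\mu_u\rangle=4^j\int_u\big(\tilde y(x+z)-\tilde y(x)\big)\,dx.$$
For almost every $x$, the integrand is the sum of the jumps of $\tilde y$ between adjacent mesh cells along the segment from $x$ to $x+z$. The common boundary of $Q$ and $Q'$ is crossed for a set of $x$ of area at most $2^{-j}\ell(Q)$.

The difference $\mu_v-\mu_{\mathrm{pa}(v)}$ is one quarter of a sum of four such sibling differences: one for each sibling sharing a side with $v$, and two for the diagonal sibling. Therefore
$$\langle y,\mu_v-\mu_{\mathrm{pa}(v)}\rangle=\sum_{(Q,Q')}\vartheta_v(Q,Q')\,\langle y,\nu_Q-\nu_{Q'}\rangle,\qquad|\vartheta_v(Q,Q')|\le2^j\ell(Q).$$
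The sum runs over the links between cells of $\mathcal M(R)$ inside $\mathrm{pa}(v)$, and the coefficients do not depend on $y$.

Set $\kappa_v=\vartheta_v(Q,Q')\|A-A'\|/(\gamma\beta(Q))$ on these links and $\kappa_v=0$ elsewhere. This gives (ii). On such a link $\|A-A'\|\le C\ell(Q)$, so $|\kappa_v|\le C2^j/w(f(Q))\le C2^j/w(f(v))$. These links have total probability at most $C\beta(v)$, which proves (iii).

Finally, two estimators can be nonzero on the same link only if their cells belong to the same family $\mathcal T(R)$. This proves (iv). ∎

### C.2 Proof of Theorem 5

Let $L$ be the largest integer with $L4^L\le T$, and let $n=\lceil T/L\rceil$. Then $2^L\le\sqrt n$ and $T2^{-L}\le C\sqrt{TL}$. Let $\mathcal A_0$ contain one action from each cell of level $L$ that meets $\mathcal A$. Restricting the comparator to $\mathcal A_0$ costs at most $\sqrt2\,T2^{-L}$. By Lemma 2, it suffices to bound the Bayesian regret under an arbitrary finitely supported prior. We subtract from each $y_t$ its value at a fixed action, which changes neither the regret nor the signs.

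**The strategy.** Let $\mathcal H_t$ be generated by the labels and signs of the first $t$ rounds, and let $p_t$ be the law of $a^*$ given $\mathcal H_t$. In round $t$, draw $Z_t$ from Proposition 4 applied to $p_{t-1}$, and play the resulting pair. Denote the associated objects by $f_t$, $\mu_{t,v}$ and $\kappa_{t,v}$. Given $\mathcal H_{t-1}$, the label $Z_t$ is independent of $(y_t,a^*)$.

**Decomposing the regret.** Let $\bar y_t=\mathbb E[y_t\mid\mathcal H_{t-1}]$ and $g_t=\bar y_t-y_t$. The function $g_t$ is 2-Lipschitz and conditionally centered. By (i), the learner's expected loss is $\mathbb E\langle\bar y_t,p_{t-1}\rangle=\mathbb E\,\bar y_t(a^*)$. The expected regret of round $t$ is therefore
$$\mathbb E\,g_t(a^*)=\sum_{j=1}^L\mathbb E\big\langle g_t,\ \mu_{t,v_j(a^*)}-\mu_{t,v_{j-1}(a^*)}\big\rangle.\tag{8}$$
Here we used that $\mu_{t,v_L(a^*)}$ is the point mass at $a^*$, and that the root's distribution is $\mathcal H_{t-1}$-measurable.

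Call a cell $v$ of level $j$ *heavy* in round $t$ if $w(f_t(v))\ge4^{j-L}$. The other cells of level $j$ have density below $4^{2(j-L)/3}$, so this number bounds the probability that $v_j(a^*)$ is not heavy. The $j$-th inner product in (8) is at most $C2^{-j}$ in absolute value. Non-heavy cells thus contribute at most
$$C\sum_{j\le L}2^{-j}4^{2(j-L)/3}\le C2^{-L}$$
per round.

For the heavy cells, put $\zeta_t=\nabla\bar y_t(A_t,A_t')-\xi_t$. Then $|\zeta_t|\le2$, and
$$\mathbb E[\zeta_t\mid\mathcal H_{t-1},Z_t,y_t,a^*]=\nabla g_t(A_t,A_t'),\qquad\mathbb E[\zeta_t\mid\mathcal H_{t-1},Z_t]=0.$$
By (ii), their contribution to (8) is
$$\mathbb E\sum_{v\text{ heavy}}\mathbf 1\{a^*\in v\}\,\kappa_{t,v}(Z_t)\zeta_t=\mathbb E\sum_{v\text{ heavy}}p_t[v]\,\kappa_{t,v}(Z_t)\zeta_t,\tag{9}$$
where $v$ ranges over levels $1,\dots,L$, and the equality follows by conditioning on $\mathcal H_t$.

**Applying Proposition 3.** Let $x$ be uniform on the square and independent of everything else. Abbreviate $v_j=v_j(x)$, and define
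$$\mathcal F_{t,j}=\mathcal H_t\vee\sigma(v_j),\qquad F_{t,j}=4^jp_t[v_j],\qquad X_{t,j}=\frac{\kappa_{t,v_j}(Z_t)\,\zeta_t}{\phi'(F_{t-1,j})},$$
with $X_{t,j}=0$ if $v_j$ is not heavy in round $t$. For $T<t\le nL$, set $\mathcal H_t=\mathcal H_T$ and $X_{t,j}=0$.

Then $F$ is a mean-one martingale in each index, and $X_{t,j}$ is adapted and centered given $\mathcal F_{t-1,L}$. The quantity (9) equals $\sum_j\mathbb E[\phi'(F_{t-1,j})F_{t,j}X_{t,j}]$.

To check the other two hypotheses, condition on $\mathcal F_{t-1,L}$ and write $w_j=w(F_{t-1,j})=w(f_t(v_j))$. Since $\phi'\ge w^{-1/2}$ on $(0,\infty)$, property (iii) gives, for heavy $v_j$,
$$|X_{t,j}|\le C2^j/\sqrt{w_j},\qquad\mathbb P(X_{t,j}\ne0\mid\mathcal F_{t-1,L})\le C4^{-j}w_j .$$
By (iv), the values $w_j$ at the levels where $X_{t,j}\ne0$ are within a constant factor of each other. If $k$ is the largest such level, then $v_k$ is heavy, so
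$$\sum_j|X_{t,j}|\le C2^k/\sqrt{w_k}\le C2^L\le C\sqrt n .$$
For $i\le j$, the same facts give
$$\mathbb E\big[|X_{t,i}X_{t,j}|\bigm|\mathcal F_{t-1,L}\big]\le C2^{i+j}4^{-j}=C2^{-|i-j|}.$$
The matrix $(2^{-|i-j|})_{i,j}$ has operator norm at most 3. Hence Proposition 3 applies with $b=C\sqrt n$, and the Bayesian regret is at most
$$CT2^{-L}+C\sqrt n\,L\ln(eL)\le C\sqrt{T\ln T}\,\ln\ln T.\qquad∎$$
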